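\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\intK}{\operatorname{int}(\mathcal{K})}

\title{A Short Proof of the Complexity Bound for\\ Cubic Regularized Newton with Affine Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Wu, Wang, Garner, Leder and Zhang that cubic regularized Newton with affine scaling (CRNAS) reaches an $\epsilon$-approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations. Sending one point to infinity along a ray of the cone shows that their smoothness assumption forces the objective to be quadratic. CRNAS is then an exact proximal point method, and the theorem follows from the second derivative test in one variable. No Taylor remainder is estimated, the constants improve, and any positive regularization parameter is allowed. We also correct two misprints in the original statement, and show that the bound survives under a local assumption which admits non-quadratic objectives.
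\end{abstract}

\section{Introduction}

Fitting a biological model to data often means minimizing a non-convex function of parameters which must be non-negative, bounded, or sum to one. For such problems Wu et al.\ \cite{WWG24} proposed CRNAS, which repeatedly minimizes a cubic model of the objective over an ellipsoid inside the feasible region. Their main theorem bounds the number of iterations needed to reach approximate second-order stationarity.

Most of the work in proving such a bound lies in passing from the model to the objective. The proof in \cite{WWG24} imports two Taylor remainder inequalities and then makes this passage in three lemmas, one each for the value, the gradient and the Hessian. We show that, under the hypothesis of the theorem, none of this is needed. The hypothesis is a Lipschitz condition on the Hessian over an entire cone, and its two sides scale differently under dilation. It can therefore hold only if the Hessian is constant, in which case the Taylor polynomial \emph{is} the objective. To our knowledge this observation is new. What remains of the proof is one comparison of function values and two derivatives of a scalar function.

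Section~\ref{sec:method} describes the setting and earlier work and states the results; Section~\ref{sec:conclusion} concludes; the appendix contains the proofs. The whole proof of the main theorem is Appendix~\ref{app:main}.

\section{Methodology}\label{sec:method}

\subsection{Optimization Framework}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{\theta\in\mathbb{R}^n}\ L(\theta)\qquad\text{s.t.}\quad A\theta=b,\quad \theta\in\mathcal{K}.
\end{equation}
Here $\mathcal{K}$ is a pointed, solid, convex cone, $L$ is twice continuously differentiable on $\intK$, and the optimal value $L^*$ is finite. We do not assume that $L$ is convex.

The analysis of cubic regularization goes back to Nesterov and Polyak \cite{NP06}: a long step lowers the objective, and a short step ends at a nearly stationary point. We keep their dichotomy. The concise analysis of Cartis, Gould and Toint \cite{CGT20}, the barrier method of Dvurechensky and Staudigl \cite{DS24}, and the recent treatment of polyhedral constraints in \cite{KPP26} all establish it through bounds on Taylor remainders, as does \cite{WWG24}. Necoara and Lupu \cite{NL20} place Taylor steps and proximal steps with a power of the norm in one framework, and affine scaling for non-convex quadratic programs was studied by Ye \cite{Ye92}. The smoothness assumption of \cite{WWG24} is modeled on that of He and Lu \cite{HL23}. Their assumption is local, so our observation does not apply to it.

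\subsection{Barrier Functions and Stationary Points}

As in \cite{WWG24}, the cone carries a logarithmically homogeneous self-concordant barrier $B$. Thus $B\in C^3(\intK)$ has a positive definite Hessian, tends to infinity at the boundary, and satisfies
\[
|\nabla^3B(x)[v,v,v]|\le 2\left(\nabla^2B(x)[v,v]\right)^{3/2},\qquad B(\tau x)=B(x)-D\ln\tau
\]
for a constant $D>0$ and all $x\in\intK$, $v\in\mathbb{R}^n$, $\tau>0$. The local norms of a vector $v$ and a matrix $C$ are
\[
\|v\|_x=\left(v^\top\nabla^2B(x)v\right)^{1/2},\qquad
\|v\|_x^*=\left(v^\top[\nabla^2B(x)]^{-1}v\right)^{1/2},\qquad
\|C\|_x^*=\max_{\|v\|_x\le1}\|Cv\|_x^*.
\]
In the terminology of \cite{WWG24}, a point $y\in\intK$ with $Ay=b$ is an \emph{$\epsilon$-SOSP} if
\begin{equation}\label{eq:sosp}
|\nabla L(y)^\top d|\le\epsilon\|d\|_y
\quad\text{and}\quad
d^\top\nabla^2L(y)d\ge-\sqrt{\epsilon}\,\|d\|_y^2
\qquad\text{whenever } Ad=0.
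\end{equation}

\subsection{Cubic Regularized Newton with Affine Scaling}

For $x\in\intK$ with $Ax=b$, write
\begin{align*}
E(x)&=\{\theta:\ A\theta=b,\ \|\theta-x\|_x\le1-\alpha\},\\
q_x(\theta)&=L(x)+\nabla L(x)^\top(\theta-x)+\tfrac12(\theta-x)^\top\nabla^2L(x)(\theta-x).
\end{align*}
In this notation the algorithm of \cite{WWG24} reads as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{CRNAS}
\begin{description}
\item[Step 0:] Take $\theta^0\in\intK$ with $A\theta^0=b$, parameters $\eta,M>0$ and $\alpha\in(0,1)$, and $k=0$.
\item[Step 1:] Let $\theta^{k+1}$ be any minimizer of $q_{\theta^k}(\theta)+\frac M6\|\theta-\theta^k\|_{\theta^k}^3$ over $E(\theta^k)$.
\item[Step 2:] Stop with $K=k+1$ if $\|\theta^{k+1}-\theta^k\|_{\theta^k}<\eta$. If not, increase $k$ by one and repeat Step 1.
\end{description}
\end{minipage}}
\end{center}

\subsection{Overview of the Complexity Analysis}

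We quote one result, the textbook property of self-concordant functions which \cite{WWG24} also takes as given. It involves neither the objective nor the algorithm.

\begin{lemma}[{\cite[Theorem 2.1.1]{NN94}}]\label{lem:dikin}
If $x\in\intK$ and $r=\|y-x\|_x<1$, then $y\in\intK$ and $\|d\|_y\ge(1-r)\|d\|_x$ for all $d\in\mathbb{R}^n$.
\end{lemma}

In particular, $E(x)$ is a non-empty compact subset of $\intK$, so every iteration is well defined. The hypothesis of \cite{WWG24} is the following.

\begin{assumption}\label{ass:lip}
For some $\beta\ge0$ and every pair $x,y\in\intK$,
\begin{equation}\label{eq:lip}
\|\nabla^2L(y)-\nabla^2L(x)\|_x^*\le\beta\|y-x\|_x.
\end{equation}
\end{assumption}

Under this assumption, Theorem 2.2 of \cite{WWG24} asserts that CRNAS with
\begin{equation}\label{eq:params}
M=2\beta,\qquad
\eta=\min\left\{1-\alpha,\ \epsilon^{1/2}\alpha^{1/2}M^{-1/2},\ \tfrac1{\sqrt2}\,\epsilon^{1/2}\alpha^2M^{-1}\right\}
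\end{equation}
stops at an $\epsilon$-SOSP, and that
\begin{equation}\label{eq:count}
K\le\frac{12\,(L(\theta^0)-L^*)}{M\eta^3}+1.
\end{equation}
We have corrected two misprints here. The original has $\epsilon^{-1/2}$ in place of $\epsilon^{1/2}$, which is inconsistent with its stated rate $O(\epsilon^{-3/2})$. It also omits the $M$ in \eqref{eq:count}, although this factor is present in its telescoped descent inequality. Appendix~\ref{app:examples} shows that the statement is false if either correction is left out.

We prove the following stronger statement in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lip} hold and let $\epsilon>0$. Run CRNAS on \eqref{eq:problem} with any $M>0$ and any
\[
0<\eta\le\min\left\{1-\alpha,\ \sqrt{2\alpha\epsilon/M},\ \alpha^2\sqrt{\epsilon}/M\right\}.
\]
Then it stops at an $\epsilon$-SOSP $\theta^K$, and
\[
K\le\frac{6\,(L(\theta^0)-L^*)}{M\eta^3}+1.
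\]
\end{theorem}

The choice \eqref{eq:params} is admissible, so the theorem of \cite{WWG24} and its $O(\epsilon^{-3/2})$ rate follow. We obtain the curvature tolerance $\sqrt{\epsilon}$ exactly as claimed, whereas the final estimate $2M\eta\alpha^{-2}$ in the original proof guarantees only $\sqrt{2\epsilon}$.

Since Assumption~\ref{ass:lip} turns out to admit only quadratic objectives, we also record a version for other objectives. It is proved in Appendix~\ref{app:local} and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:local}
Let $\beta,\epsilon>0$, and assume \eqref{eq:lip} only for $x\in\intK$ with $Ax=b$ and $y\in E(x)$. Then CRNAS with the parameters \eqref{eq:params} stops at an $\epsilon$-SOSP $\theta^K$, and \eqref{eq:count} holds.
\end{theorem}

For example, let $\mathcal{K}=\mathbb{R}^n_+$ and $B(\theta)=-\sum_i\ln\theta_i$, and let the feasible region lie in $[0,R]^n$. The Euclidean norm then satisfies $\|v\|\le R\|v\|_x$ at feasible $x\in\intK$. So any Hessian which is $\Lambda$-Lipschitz on that region in the Euclidean sense meets the local hypothesis with $\beta=R^3\Lambda$.

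\section{Conclusion}\label{sec:conclusion}

Under the assumption of \cite{WWG24}, CRNAS is a proximal point method for a possibly non-convex quadratic program over a cone, and its complexity bound reduces to calculus in one variable. The same observation shows that the assumption excludes the non-quadratic likelihoods which motivated the method. For those, the hypothesis to check is the local one in Theorem~\ref{thm:local}, which gives the same guarantee with no change to the algorithm.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

Appendix~\ref{app:main} proves the main theorem; Appendix~\ref{app:local} treats the local assumption; Appendix~\ref{app:examples} justifies the two corrections.

\subsection{Complexity Analysis of CRNAS}\label{app:main}

We start with the dilation argument.

\begin{lemma}\label{lem:quadratic}
Under Assumption~\ref{ass:lip}, $\nabla^2L$ is constant on $\intK$. Hence $q_x=L$ on $\intK$ for every $x$.
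\end{lemma}

\begin{proof}
Fix $x\in\intK$. Differentiating $B(\tau x)=B(x)-D\ln\tau$ twice in $x$ gives $\nabla^2B(\tau x)=\tau^{-2}\nabla^2B(x)$. Therefore $\|v\|_{\tau x}=\tau^{-1}\|v\|_x$ for vectors and $\|C\|_{\tau x}^*=\tau^2\|C\|_x^*$ for matrices. For any $y\in\intK$, inequality \eqref{eq:lip} at the pair $\tau x,\,y$ now reads
\[
\|\nabla^2L(y)-\nabla^2L(\tau x)\|_x^*\le\beta\tau^{-3}\|y-\tau x\|_x.
\]
The right side tends to $0$ as $\tau\to\infty$. So $\nabla^2L(y)=\lim_{\tau\to\infty}\nabla^2L(\tau x)$, which does not depend on $y$. As $\intK$ is convex, $L$ is a polynomial of degree at most two there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a step from $x=\theta^k$ to $y=\theta^{k+1}$, and put $r=\|y-x\|_x$. By Lemma~\ref{lem:quadratic}, $y$ minimizes $L(\theta)+\frac M6\|\theta-x\|_x^3$ over $E(x)$. Comparison with $\theta=x$ gives
\begin{equation}\label{eq:descent}
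L(y)+\tfrac M6r^3\le L(x).
\end{equation}
A step which does not stop the algorithm has $r\ge\eta$, so there are at most $6(L(\theta^0)-L^*)/(M\eta^3)$ such steps. This is the bound on $K$.

Now let the step be the last one, so that $r<\eta\le1-\alpha$. By homogeneity it suffices to check \eqref{eq:sosp} when $Ad=0$ and $\|d\|_x=1$. Put $c=d^\top\nabla^2B(x)(y-x)$; then $|c|\le r$ by the Cauchy--Schwarz inequality. Since $y+td\in E(x)$ for small $|t|$, the function
\[
h(t)=L(y+td)+\tfrac M6\left(r^2+2ct+t^2\right)^{3/2}
\]
has a local minimum at $t=0$. Hence
\begin{equation}\label{eq:test}
0=h'(0)=\nabla L(y)^\top d+\tfrac M2rc,\qquad
0\le h''(0)=d^\top\nabla^2L(y)d+\tfrac M2\left(r+c^2/r\right).
\end{equation}
(If $r=0$, the second term of $h$ is $\frac M6|t|^3$, and \eqref{eq:test} holds with $c^2/r$ read as $0$.) By the choice of $\eta$,
\[
|\nabla L(y)^\top d|\le\tfrac M2r^2\le\alpha\epsilon,\qquad
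d^\top\nabla^2L(y)d\ge-Mr\ge-\alpha^2\sqrt{\epsilon}.
\]
Lemma~\ref{lem:dikin} gives $\|d\|_y\ge\alpha$, and \eqref{eq:sosp} follows.
\end{proof}

\subsection{A Local Version of the Assumption}\label{app:local}

Under the local hypothesis the Taylor polynomial is no longer exact, and we add two classical tools. One is the remainder estimate used in \cite{NP06}. The other is the comparison of two steps of equal length, which comes from trust-region theory \cite{Sor82} and was applied to cubic models in \cite[Theorem 3.1]{CGT11}. It also appears in \cite{WWG24}, in the solution of the subproblem.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Keep the notation $x,y,r$, and put $s=y-x$ and $q=q_x$. For $0\le t\le1$, the matrix $C_t=\nabla^2L(x+ts)-\nabla^2L(x)$ satisfies $\|C_t\|_x^*\le\beta tr$. The value, gradient and Hessian of $L-q$ at $y$ are $\int_0^1(1-t)s^\top C_ts\,dt$, $\int_0^1C_ts\,dt$ and $C_1$. Since $\beta=M/2$,
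\begin{equation}\label{eq:errors}
|(L-q)(y)|\le\tfrac M{12}r^3,\qquad
\|\nabla(L-q)(y)\|_x^*\le\tfrac M4r^2,\qquad
\|\nabla^2(L-q)(y)\|_x^*\le\tfrac M2r.
\end{equation}
By Step 1, the derivations of \eqref{eq:descent} and \eqref{eq:test} are valid with $q$ in place of $L$. As $q(x)=L(x)$, \eqref{eq:descent} and \eqref{eq:errors} give $L(y)+\frac M{12}r^3\le L(x)$, which proves \eqref{eq:count}.

At the last step, take $d$ and $c$ as before and put $\kappa=d^\top\nabla^2q(y)d$. We claim that $\kappa\ge-Mr/2$. For $c=0$ this is \eqref{eq:test}. For $c\ne0$, the point $z=y-2cd$ has $Az=b$ and $\|z-x\|_x=r$. It therefore lies in $E(x)$ and has the same cubic term as $y$, so
\[
0\le q(z)-q(y)=-2c\,\nabla q(y)^\top d+2c^2\kappa=c^2(Mr+2\kappa),
\]
where the last equality uses \eqref{eq:test}. This proves the claim. Together with $|\nabla q(y)^\top d|\le\frac M2r^2$, \eqref{eq:errors} and \eqref{eq:params}, it yields
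\[
|\nabla L(y)^\top d|\le\tfrac{3M}4r^2\le\alpha\epsilon,\qquad
d^\top\nabla^2L(y)d\ge-Mr\ge-\alpha^2\sqrt{\epsilon}.
\]
Again $\|d\|_y\ge\alpha$ gives \eqref{eq:sosp}.
\end{proof}

\subsection{Necessity of the Two Corrections}\label{app:examples}

Take $\mathcal{K}=\mathbb{R}_+$, $B(\theta)=-\ln\theta$, $A=0$, $b=0$ and $L(\theta)=\gamma\theta$ with $\gamma>0$. Then $L^*=0$, and Assumption~\ref{ass:lip} holds for every $\beta$. With $\theta^0=1$ and $\alpha=1/2$, the first iterate is $\theta^1=1-\min\{1/2,\sqrt{2\gamma/M}\}$.

\medskip
\noindent\underline{The exponent of $\epsilon$.} Let $\gamma=1/32$, $M=2\beta=1$ and $\epsilon=1/100$. With $\epsilon^{-1/2}$ in \eqref{eq:params} we would have $\eta=1/2$, and CRNAS would stop at $\theta^1=3/4$. There $|L'(\theta^1)d|=\frac3{128}\|d\|_{\theta^1}$, so $\theta^1$ is not an $\epsilon$-SOSP.

\medskip
\noindent\underline{The factor $M$.} Let $\gamma=1/100$, $M=2\beta=2/25$ and $\epsilon=1$. Then $\eta=1/2$ with either exponent. The first step has length $1/2$, so $K\ge2$. Without the factor $M$, the bound \eqref{eq:count} would read $K\le1.96$.

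\end{document}
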